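\documentclass[acmsmall,nonacm]{acmart}

\usepackage{mathtools}
\usepackage{xspace}
\usepackage{listings}
\usepackage{subcaption}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\volta}{\textsc{Volta}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\atoms}{\mathcal{A}}

\begin{document}

\title{Deciding Softmax Verification Conditions with Maxima of Independent Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Equivalence checkers for ML GPU kernels reduce their task to identities between sums of polynomials times exponentials. Stable softmax puts maxima into these identities. The \volta checker treats each maximum as an opaque symbol, which is incomplete, and the obvious repair examines exponentially many cases. We show that far fewer cases are needed when each maximum ranges over a set of independent real scores, however the sets overlap. If the expanded identity has $s$ terms, $m$ distinct scores and maxima, and affine exponents, then $m^{\log_2 s}$ explicit cases decide it. The resulting running time is $N^{O(\log N)}$ in the size $N$ of the expanded identity, and the Exponential Time Hypothesis rules out $N^{o(\log N)}$. The problem stays quasi-polynomial with arbitrary polynomial exponents and unnested minima. For affine exponents, polynomial time suffices when all maxima come from one reduction tree. When they are running maxima over tiles of at least $B$ scores, \volta's own rule is complete for identities with fewer than $2^B$ terms.
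\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

We want to decide whether two symbolic kernel outputs are equal on all real inputs when those outputs contain maxima. Driscoll et al.~\cite{volta} introduced \volta, an equivalence checker that symbolically executes two GPU kernels and compares the resulting expressions. They prove that expanding and collecting terms decides identities of the form $\sum_j p_j e^{h_j}=0$ with polynomial $p_j$ and $h_j$. The proof does not cover their motivating example, the online softmax of FlashAttention~\cite{online,fa}, which subtracts a running maximum from every score.

\volta handles a maximum by flattening it, sorting its arguments, and from then on treating it as a symbol. Its authors note that case splitting is an alternative and that their kernels did not need it. Later checkers also normalize or abstract maxima and may give an inconclusive answer~\cite{revolta,racer2}. Splitting exhaustively is not a realistic fallback, since the running maxima of $n$ scores already have $2^{n-1}$ cases.

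This paper asks how many cases are really necessary. The obstacle is that maxima satisfy many polynomial relations. Each maximum equals one of its arguments, and the choices made by overlapping maxima constrain one another. One might therefore expect the problem to be coNP-hard even after \volta has finished expanding the verification condition (VC).

We show that it is decidable in quasi-polynomial time, provided that the arguments of the maxima are independent real variables, which we call \emph{scores}. Our main technical result is that an invalid VC has a \emph{shallow counterexample}. Suppose that the VC has $s$ terms and affine exponents. Pick a score or a maximum that occurs in it, and give all of its arguments one low value. Pick another, and give its remaining arguments a higher value. After at most $\log_2 s$ picks, give all other scores one still higher value. If the VC is invalid, then it fails on an input of this form.

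Table~\ref{tab:results} lists the running times that follow. They are measured in the size of the expanded VC, which is the object that \volta's canonicalizer builds. In terms of the size of the kernels themselves, the problem is coNP-hard. Our results apply to dot-product scores under the hypotheses of Section~\ref{sec:scores}. They do not apply to maxima with constant arguments, such as ReLU.

\begin{table}[h]
\caption{Time to decide an expanded VC of size $N$ over independent scores. Separable exponents (Section~\ref{sec:setting}) include all affine exponents. The last column assumes the Exponential Time Hypothesis (ETH).}
\label{tab:results}
\centering
{\footnotesize
\begin{tabular}{llll}
\toprule
\textbf{Extrema} & \textbf{Exponents} & \textbf{Achieved} & \textbf{Impossible} \\
\midrule
Maxima from one reduction tree & separable & $N^{O(1)}$ & \\
Maxima of arbitrary sets & separable & $N^{O(\log N)}$ & $N^{o(\log N)}$ \\
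Maxima of arbitrary sets & polynomial & $N^{O(\log^4 N)}$ & $N^{o(\log^2 N)}$ \\
Unnested maxima and minima & separable & $N^{O(\log^2 N)}$ & $N^{o(\log N)}$ \\
Unnested maxima and minima & polynomial & $N^{O(\log^5 N)}$ & $N^{o(\log^2 N)}$ \\
\bottomrule
\end{tabular}}
\end{table}

Our contributions, all for VCs over independent scores, are these:
\begin{itemize}
\item A sound and complete quasi-polynomial decision procedure for \volta's class of identities extended with unnested maxima and minima (Theorem~\ref{thm:decide}). We know of no earlier subexponential bound, even for polynomials in maxima.
\item A lower bound under ETH that matches the procedure for maxima with separable exponents (Theorem~\ref{thm:eth}).
\item Stronger guarantees for separable exponents when the maxima follow common kernel patterns. For running maxima over tiles of at least $B$ scores, every identity that \volta misses has at least $2^B$ terms, and this is sharp (Theorem~\ref{thm:wide}). For one reduction tree on $n$ scores, $s^{1+o(1)}\log n$ cases suffice (Theorem~\ref{thm:tree}).
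\end{itemize}

Section~\ref{sec:example} works through an example and Section~\ref{sec:background} recalls the VCs that \volta produces. Section~\ref{sec:algo} gives the algorithm and proves it correct. Section~\ref{sec:kernels} specializes to the maxima of ML kernels, and Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and what remains open.

\section{Motivating Example}
\label{sec:example}

\begin{figure}[h]
\centering
\begin{subfigure}[b]{0.48\linewidth}
\begin{lstlisting}[language=C, basicstyle=\ttfamily\scriptsize]
float M = fmaxf(z1, z2);
d = expf(z1 - M) + expf(z2 - M);
\end{lstlisting}
\caption{Reference}
\end{subfigure}\hfill
\begin{subfigure}[b]{0.48\linewidth}
\begin{lstlisting}[language=C, basicstyle=\ttfamily\scriptsize]
float M = fmaxf(z1, z2);
d = 1.0f + expf(z1 + z2 - 2.0f * M);
\end{lstlisting}
\caption{Optimized}
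\end{subfigure}
\caption{Two ways to compute the softmax denominator of two scores. The second saves an exponential.}
\label{fig:example}
\end{figure}

The fragments in Figure~\ref{fig:example} are equivalent over the reals, because one of the two exponentials on the left is always $1$. Their difference is
\[
1+e^{z_1+z_2-2M}-e^{z_1-M}-e^{z_2-M}=(1-e^{z_1-M})(1-e^{z_2-M}).
\]
If $M$ is an opaque symbol, the four terms are distinct and nothing cancels. The canonicalizer described in~\cite{volta} therefore cannot verify this optimization. Substituting $M=z_1$ and then $M=z_2$ verifies it. However, a kernel that adds up $k$ such denominators has $2^k$ cases, although its VC has only $3k+1$ terms.

Checking a few arbitrary cases would be unsound, since an error can be confined to very few of them. Write $M_S$ for $\max_{i\in S}z_i$. Take disjoint sets $V_1,\dots,V_k$ of $b\ge 3$ scores each, choose $a_l\in V_l$, and consider
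\begin{equation}
\label{eq:needle}
\prod_{l=1}^{k}\bigl(M_{V_l}-M_{V_l\setminus\{a_l\}}\bigr).
\end{equation}
This is nonzero only if every $a_l$ is the strict maximum of its set, which happens for a $b^{-k}$ fraction of the orderings. Hiding the error this well has a price: the expansion has $s=2^k$ terms. The error is exposed by sending $V_1\setminus\{a_1\}$ to the bottom of the order, then $V_2\setminus\{a_2\}$, and so on. That takes $\log_2 s$ steps, and each step uses a set that occurs in the VC.

We prove that this many steps suffice for every VC in maxima with affine exponents, including those that do not factor and those whose sets overlap. The difficulty is cancellation. When we move from a case that exposes an error to a simpler case, terms that had cancelled can reappear and cancel the error.

\section{Background}
\label{sec:background}

\volta expresses each output of a race-free kernel as a ratio of sums of terms. A term is a coefficient times a product of factors times an exponential, and a factor may be an input, a maximum, or a minimum. Cross-multiplying two outputs and collecting terms leaves one sum. When the denominators never vanish, as in softmax, the outputs agree exactly when this sum is the zero function. We take the collected sum as our input.

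Without maxima and minima, collecting terms is complete by the following classical fact, which is the content of \cite[Section~4.4]{volta}.

\begin{fact}
\label{fact:indep}
The functions $\lambda^{\beta}e^{h(\lambda)}$ on $\R^k$, for distinct pairs of a monomial $\lambda^\beta$ and a real polynomial $h$ with $h(0)=0$, are linearly independent over $\R$.
\end{fact}

These functions are analytic, so they remain independent on every nonempty open set. Logarithms are to base $2$ throughout.

\section{Algorithm}
\label{sec:algo}

The algorithm enumerates a short list of cases. In each case it replaces the extrema by variables and collects terms, and it accepts if every result is zero.

\subsection{Formal Setting}
\label{sec:setting}

Let $U=\{1,\dots,n\}$ index the scores $z_1,\dots,z_n$. An \emph{atom} is $M_S=\max_{i\in S}z_i$ or $W_S=\min_{i\in S}z_i$ for a nonempty $S\subseteq U$. We identify $z_i$ with $M_{\{i\}}$ and fix a set $\atoms$ of $m$ atoms that includes all the scores. A \emph{condition} is an expression
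\[
E=\sum_{j=1}^{s}c_j\Bigl(\prod_{a\in\atoms}a^{\alpha_{j,a}}\Bigr)e^{h_j}.
\]
Here each $c_j$ is a nonzero real, $\alpha_j\in\mathbb{N}^{\atoms}$, each $h_j$ is a real polynomial in the atoms without constant term, and the pairs $g_j=(\alpha_j,h_j)$ are distinct. We write $t$ for a positive upper bound on the number of distinct monomials in $h_1,\dots,h_s$.

The condition is \emph{valid} if it vanishes for all $z\in\R^n$. It is \emph{max-only} if $\atoms$ contains no minima. It is \emph{separable} if every monomial of every $h_j$ is a power of a single atom, as is the case for affine exponents. When we discuss running time, all coefficients are rational, $N$ is the bit length of the condition, and $n,m,s,t\le N$.\footnote{Rational constants in exponents can also be allowed. They are absorbed into $c_j$ in the proofs, and a rational combination of distinct rational powers of $e$ is zero only if all its coefficients are zero.}

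A \emph{signature} is a pair $g=(\alpha,h)$, where $\alpha\in\R^{\atoms}$ and $h$ lies in the span of the monomials of $h_1,\dots,h_s$. Signatures form a real vector space that contains every $g_j$. For a set $J$ of terms, $E_J$ is the corresponding subsum and $c(J)=\sum_{j\in J}c_j$ is its \emph{weight}.

\subsection{Case Splitting}
\label{sec:cases}

A \emph{chain} $\omega$ is a family of sets $\varnothing\ne C_1\subsetneq\dots\subsetneq C_k=U$. Put $C_0=\varnothing$. The chain stands for the case in which $z_i=\lambda_l$ for all $i\in C_l\setminus C_{l-1}$, where $\lambda_1<\dots<\lambda_k$. A total order of the scores is a chain with $n$ members.

Say that $C$ \emph{settles} $M_S$ if $S\subseteq C$, and settles $W_S$ if $S\cap C\ne\varnothing$. In the case $\omega$, an atom has the value $\lambda_l$, where $C_l$ is the first member that settles it. Let $E^\omega$ be the result of this substitution. Every input lies in some case, so by Fact~\ref{fact:indep}, $E$ is valid if and only if $E^\omega=0$ for every chain $\omega$.

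The substitution also acts on signatures. Let $g^\omega=(\alpha^\omega,h^\omega)$, where $\alpha^\omega_l$ is the sum of $\alpha_a$ over the atoms sent to $\lambda_l$. The map $g\mapsto g^\omega$ is linear. Terms with the same $g_j^\omega$ form an \emph{$\omega$-class}. We use three properties.

\begin{enumerate}
\item[(P1)] $E^\omega\ne0$ if and only if some $\omega$-class has nonzero weight. This is Fact~\ref{fact:indep}.
\item[(P2)] If $\sigma\subseteq\omega$ are chains, then every $\sigma$-class is a union of $\omega$-classes, because passing from $\omega$ to $\sigma$ only identifies variables. In particular, $E^\sigma\ne0$ implies $E^\omega\ne0$.
\item[(P3)] Call $g=(\alpha,h)$ separable if $h=\sum_a h_a(a)$ with univariate $h_a$ and $h_a(0)=0$. For such $g$, define
\[
g[C]=\sum_{a\text{ settled by }C}(\alpha_a,h_a)\ \in\ \R\times\R[\lambda].
\]
Then $g^\omega=0$ if and only if $g[C]=0$ for every $C\in\omega$. Indeed, $g[\varnothing]=0$, and $g[C_l]-g[C_{l-1}]$ records $\alpha^\omega_l$ and the part of $h^\omega$ that involves $\lambda_l$.
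\end{enumerate}

We build cases out of \emph{probes}. In a max-only condition, the probes are the $m$ sets $S$ with $M_S\in\atoms$. If $\atoms$ contains minima, then every nonempty subset of $U$ of size at most $2\log(m+1)$ is also a probe. A chain has \emph{depth at most $p$} if, for some $p'\le p$ and some probes $P_1,\dots,P_{p'}$, it is
\[
\{D_1,\dots,D_{p'},U\},\qquad D_i=P_1\cup\dots\cup P_i .
\]

\subsection{Guarantees}
\label{sec:guarantees}

We now show that every invalid condition is nonzero on a chain of small depth. The first lemma is an elementary uncertainty principle for which we claim no novelty. It is needed only in the presence of minima. For a multilinear polynomial $q$, let $\#_0(q)$ count its monomials in the variables $w_i$, and let $\#_1(q)$ count its monomials in the variables $1-w_i$.

\begin{lemma}
\label{lem:uncertainty}
If $q(w_1,\dots,w_k)$ is multilinear and its coefficient of $w_1\cdots w_k$ is nonzero, then $\#_0(q)\,\#_1(q)\ge2^k$.
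\end{lemma}
\begin{proof}
We use induction on $k$; the case $k=0$ is clear. Let $q_0,q_1$ be the restrictions to $w_k=0,1$, and let $d=q_1-q_0$. From $q=q_0+w_kd=q_1-(1-w_k)d$ we get
\[
\#_0(q)=\#_0(q_0)+\#_0(d),\qquad \#_1(q)=\#_1(q_1)+\#_1(d).
\]
The coefficient of $w_1\cdots w_{k-1}$ is nonzero in $d$, and hence in $q_0$ or $q_1$. By the symmetry $w\leftrightarrow1-w$, assume it is nonzero in $q_0$. We have $\#_1(q)\ge\#_1(d)$, and $\#_1(q)\ge\#_1(q_0)$ because $q_0=q_1-d$. Therefore $\#_0(q)\#_1(q)\ge\#_0(q_0)\#_1(q_0)+\#_0(d)\#_1(d)\ge2^k$.
\end{proof}

One probe is enough to detect a single separable signature:

\begin{lemma}[Probing]
\label{lem:probe}
Let $g$ be a separable signature, and let $D\subseteq C\subseteq U$ satisfy $g[D]=0$ and $g[C]\ne0$. Then $g[D\cup P]\ne0$ for some probe $P\subseteq C$.
\end{lemma}
\begin{proof}
Fix a real coordinate in which $g[C]$ is nonzero. Let $\gamma_a$ be that coordinate of $(\alpha_a,h_a)$, and let $u(X)$ be that coordinate of $g[D\cup X]$. Choose an inclusion-minimal $X\subseteq C\setminus D$ with $u(X)\ne0$. It is nonempty because $g[D]=0$. Identify the subsets of $X$ with vectors $w\in\{0,1\}^X$. Minimality gives the identity of multilinear polynomials
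\[
u(X)\prod_{i\in X}w_i=\sum_{\substack{M_S\in\atoms\\ \varnothing\ne S\setminus D\subseteq X}}\gamma_{M_S}\prod_{i\in S\setminus D}w_i\;+\;q(w),
\]
where
\[
q(w)=\sum_{\substack{W_S\in\atoms\\ S\cap D=\varnothing}}\gamma_{W_S}\Bigl(1-\prod_{i\in S\cap X}(1-w_i)\Bigr).
\]
If $X=S\setminus D$ for some $M_S\in\atoms$, take $P=S$. Otherwise the coefficient of $\prod_{i\in X}w_i$ in $q$ is nonzero, so $\atoms$ contains minima. The first display gives $\#_0(q)\le m+1$ and the second gives $\#_1(q)\le m+1$. By Lemma~\ref{lem:uncertainty}, $|X|\le2\log(m+1)$, and we take $P=X$.
\end{proof}

The key step passes from one signature to a sum of many terms. For a set $K$ of terms with $c(K)\ne0$, define its \emph{barycenter}
\[
\bar g_K=\frac{1}{c(K)}\sum_{j\in K}c_j\,g_j .
\]
The coefficients may have either sign. If $K$ is an $\omega$-class, then $\bar g_K^{\,\omega}=g_j^\omega$ for every $j\in K$. The next lemma says that a case which separates two barycenters lets us discard half of the terms, whatever cancellations occur.

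\begin{lemma}[Halving]
\label{lem:halve}
Let $E$ have $s$ terms, let $\omega$ and $\sigma$ be any two chains, and let $K,K'$ be $\omega$-classes of nonzero weight. If $(\bar g_K-\bar g_{K'})^\sigma\ne0$, then some $\sigma$-class $J$ satisfies $|J|\le s/2$ and $E_J^\omega\ne0$.
\end{lemma}
\begin{proof}
For a $\sigma$-class $J$, let $g_J^\sigma$ be the common value of $g_j^\sigma$ on $J$. By linearity,
\[
\bar g_K^{\,\sigma}=\sum_J\frac{c(J\cap K)}{c(K)}\,g_J^\sigma ,
\]
where the coefficients sum to $1$. The same holds for $K'$. Call $J$ active if $c(J\cap K)\ne0$ or $c(J\cap K')\ne0$. If only one class $J$ were active, both $\bar g_K^{\,\sigma}$ and $\bar g_{K'}^{\,\sigma}$ would equal $g_J^\sigma$. Hence at least two classes are active, and the smaller one, $J$, has at most $s/2$ terms. One of $J\cap K$ and $J\cap K'$ is an $\omega$-class of $E_J$ with nonzero weight.
\end{proof}

Alternating the last two lemmas proves the main theorem:

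\begin{theorem}[Shallow Counterexamples]
\label{thm:shallow}
If a separable condition $E$ with $s$ terms is invalid, then $E^\sigma\ne0$ for some chain $\sigma$ of depth at most $\log s$.
\end{theorem}
\begin{proof}
We construct sets $\varnothing=D_0\subseteq D_1\subseteq\cdots$, each obtained from the previous one by adding a probe, together with sets of terms $J_0\supseteq J_1\supseteq\cdots$. Let $\sigma_p=\{D_1,\dots,D_p,U\}$. We maintain two invariants:
\begin{enumerate}
\item[(i)] $J_p$ is a $\sigma_p$-class of $E$, and $|J_p|\le s/2^p$;
\item[(ii)] $E_{J_p}^\omega\ne0$ for some chain $\omega$ all of whose members contain $D_p$.
\end{enumerate}
Since $E$ is invalid, some chain has a class of nonzero weight. Let $J_0$ be the $\{U\}$-class that contains it.

If $c(J_p)\ne0$, then $E^{\sigma_p}\ne0$ by (P1), and we stop. Suppose $c(J_p)=0$, and choose an inclusion-minimal chain $\omega$ as in (ii). All of $J_p$ lies in one $\{U\}$-class, so $\omega\ne\{U\}$. Let $C$ be the smallest member of $\omega$. By minimality, $E_{J_p}^{\omega\setminus\{C\}}=0$.

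Take an $\omega$-class $K$ of $E_{J_p}$ with nonzero weight. The $(\omega\setminus\{C\})$-class of $E_{J_p}$ that contains $K$ has weight zero, so it contains a second $\omega$-class $K'$ of nonzero weight. Put $g=\bar g_K-\bar g_{K'}$. Then $g^\omega\ne0$ and $g^{\omega\setminus\{C\}}=0$, so $g[C]\ne0$ by (P3). Also $g[D_p]=0$, since $g_j[D_p]$ is constant on $J_p$.

Lemma~\ref{lem:probe} gives a probe $P\subseteq C$ such that $D_{p+1}=D_p\cup P$ satisfies $g[D_{p+1}]\ne0$. Thus $g^{\sigma_{p+1}}\ne0$. Lemma~\ref{lem:halve}, applied to $E_{J_p}$, gives a $\sigma_{p+1}$-class $J_{p+1}\subseteq J_p$ with $|J_{p+1}|\le|J_p|/2$ and $E_{J_{p+1}}^\omega\ne0$. By (P2), it is also a $\sigma_{p+1}$-class of $E$. Every member of $\omega$ contains $C$ and hence $D_{p+1}$, so both invariants hold again.

The sets $J_p$ are nonempty by (ii). Hence the construction stops with $p\le\log s$.
\end{proof}

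Exponents that multiply different atoms do not satisfy (P3). To handle them we use halving twice, once on the monomials of an exponent and once on the terms of the condition.

It is convenient to state the argument abstractly. A \emph{position} is a pair of chains $\sigma\subseteq\omega$. A \emph{move system} is a set of positions together with permitted moves between them, where a move from $(\sigma,\omega)$ to $(\sigma',\omega')$ always has $\sigma\subseteq\sigma'$ and $\omega\subseteq\omega'$. A signature or condition $x$ is \emph{exposed in $r$ moves} if, from every position of the system with $x^\omega\ne0$, some sequence of at most $r$ moves reaches a position with $x^{\sigma'}\ne0$.

\begin{lemma}[Lifting]
\label{lem:lift}
Let $E$ have $s\ge1$ terms. If every linear combination of $g_1,\dots,g_s$ is exposed in $r$ moves, then $E$ is exposed in $r\log s$ moves.
\end{lemma}
\begin{proof}
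We use induction on $s$. Start from a position with $E^\omega\ne0$. If $E^\sigma\ne0$, which always holds when $s=1$, no move is needed. Otherwise some $\sigma$-class of weight zero contains two $\omega$-classes $K,K'$ of nonzero weight. The signature $g=\bar g_K-\bar g_{K'}$ has $g^\omega\ne0$, so at most $r$ moves reach $(\sigma',\omega')$ with $g^{\sigma'}\ne0$.

Lemma~\ref{lem:halve} gives a $\sigma'$-class $J$ with $|J|\le s/2$ and $E_J^\omega\ne0$. By (P2), $E_J^{\omega'}\ne0$. By induction, at most $r\log(s/2)$ further moves reach $(\sigma'',\omega'')$ with $E_J^{\sigma''}\ne0$. Since $J$ is a union of $\sigma''$-classes of $E$, it follows that $E^{\sigma''}\ne0$.
\end{proof}

\begin{theorem}[Polynomial Exponents]
\label{thm:poly}
If a condition $E$ is invalid, then $E^\sigma\ne0$ for some chain $\sigma$ of depth at most $\ell^2$, where $\ell=\max(1,\log t)\cdot\log s$.
\end{theorem}
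\begin{proof}
We use two kinds of move system.
\begin{itemize}
\item In \textsc{Keep}, all positions are allowed, and a move adds one member of $\omega$ to $\sigma$.
\item In $\textsc{Replace}(C)$, the positions are those with $\omega=\sigma\cup\{C\}$. Let $D$ be the largest member of $\sigma$ contained in $C$, or $\varnothing$ if there is none. A move adds $D\cup P$ to both chains, for some probe $P\subseteq C$. They remain chains because $D\subseteq D\cup P\subseteq C$.
\end{itemize}

In either system, a signature $g=(\alpha,0)$ is exposed in one move. For \textsc{Keep} this is (P3). For $\textsc{Replace}(C)$, if $g^\omega\ne0$ and $g^\sigma=0$, then $g[C]\ne0$ and $g[D]=0$, so Lemma~\ref{lem:probe} applies.

A nonzero polynomial $h$ with at most $t$ monomials is itself a condition, and its signatures all have the form $(\alpha,0)$. By Lemma~\ref{lem:lift}, it is exposed in $\log t$ moves. To expose a general signature $(\alpha,h)$, it suffices to expose one component that is nonzero on $\omega$, which takes at most $\max(1,\log t)$ moves. A second application of Lemma~\ref{lem:lift} shows that $E$ is exposed in $\ell$ moves in either system.

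Now let $E^\omega\ne0$. Running \textsc{Keep} from $(\{U\},\omega)$ gives a chain $C_1\subsetneq\dots\subsetneq C_k\subsetneq U$, with $k\le\ell$, on which $E$ is nonzero. We replace $C_1,\dots,C_k$ in turn. Before step $i$, the condition is nonzero on a chain
\[
\{D_1,\dots,D_p\}\cup\{C_i,\dots,C_k,U\},
\]
where each $D$-set adds one probe to its predecessor, $p\le(i-1)\ell$, and $D_p\subseteq C_{i-1}$ (with $D_0=C_0=\varnothing$). Let $\sigma$ be this chain without $C_i$, and run $\textsc{Replace}(C_i)$. At most $\ell$ moves, each appending one more $D$-set inside $C_i$, establish the same statement for $i+1$. After $k$ steps the chain has depth at most $\ell^2$.
\end{proof}

\subsection{Decision Procedure}
\label{sec:decide}

The procedure accepts the empty sum. Otherwise it sets $L=\lfloor\log s\rfloor$ if $E$ is separable and $L=\lfloor\ell^2\rfloor$ if not. For every sequence of $L$ probes, it forms the corresponding chain $\sigma$ and collects the terms of $E^\sigma$. It accepts if all the results are zero.

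\begin{theorem}[Soundness and Completeness]
\label{thm:decide}
The procedure accepts exactly the valid conditions. On max-only conditions it runs in time $N^{O(\log N)}$, examining at most $m^{\log s}$ cases, if the condition is separable, and in time $N^{O(\log^4N)}$ in general. With minima, the two time bounds are $N^{O(\log^2N)}$ and $N^{O(\log^5N)}$.
\end{theorem}
\begin{proof}
A valid condition is zero on every chain. An invalid one is nonzero on a chain of depth at most $L$, by Theorem~\ref{thm:shallow} or~\ref{thm:poly}. Padding its sequence of probes to length $L$ keeps it nonzero by (P2). Each case takes polynomial time, since substituting variables for atoms expands nothing. There are $m$ probes without minima, and at most $m+(n+1)^{2\log(m+1)}=N^{O(\log N)}$ with them.
\end{proof}

\section{Maxima in ML Kernels}
\label{sec:kernels}

The maxima in a softmax kernel usually overlap in a restricted way, and then fewer cases are needed. In this section conditions are separable and max-only. We write $g_{j,S}$ for the contribution of the atom $M_S$ to $g_j$, so that $g_j[C]=\sum_{S\subseteq C}g_{j,S}$. The letter $S$ ranges over the sets with $M_S\in\atoms$.

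\subsection{Wide Tiles}

Define the \emph{cover number} $\kappa$ of $\atoms$ as the least $k$ for which some $S$ is contained in a union $S_1\cup\dots\cup S_k$ of such sets without being contained in any one of them. Put $\kappa=\infty$ if this never happens. The next theorem shows that all relations among the atoms are long when $\kappa$ is large.

\begin{theorem}[Completeness without Splitting]
\label{thm:wide}
A separable max-only condition with $1\le s<2^\kappa$ terms is invalid.

In particular, let $U$ be partitioned into tiles $T_1,T_2,\dots$ of at least $B\ge2$ scores each, and let every atom other than a score be the maximum of a prefix $T_1\cup\dots\cup T_i$. Then a separable condition with fewer than $2^B$ terms is valid if and only if it is the empty sum. The bound $2^B$ cannot be increased.
\end{theorem}
\begin{proof}
We choose sets $S_1,S_2,\dots$ and put $D_p=S_1\cup\dots\cup S_p$. We maintain a nonempty set $J_p$ of at most $s/2^p$ terms. It consists of all terms with certain prescribed values of $g_j[D_1],\dots,g_j[D_p]$, and $g_{j,S}$ is constant on it for every $S\subseteq D_p$. Initially $J_0$ contains all the terms.

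Suppose $|J_p|\ge2$. Then $2^{p+1}\le s<2^\kappa$, so $p+1<\kappa$. The signatures are distinct, so we can choose an inclusion-minimal $S_{p+1}$ for which $g_{j,S_{p+1}}$ is not constant on $J_p$. By the definition of $\kappa$, every $S\subseteq D_{p+1}$ lies inside one of $S_1,\dots,S_{p+1}$. For every such $S$ other than $S_{p+1}$, the value $g_{j,S}$ is therefore constant on $J_p$. It follows that $g_j[D_{p+1}]$ and $g_{j,S_{p+1}}$ partition $J_p$ in the same way, into at least two parts. Let $J_{p+1}$ be the smallest part.

Eventually $J_p$ is a single term. It is then a class of $\{D_1,\dots,D_p,U\}$ with nonzero weight, so $E$ is invalid.

For the second statement, the only sets that do not contain a given prefix are shorter prefixes and singletons. Covering the last tile of that prefix takes at least $B$ singletons. A singleton cannot be covered by sets that do not contain it. Hence $\kappa\ge B$. Finally, if $|T_1|=B$, then $\prod_{i\in T_1}(M_{T_1}-z_i)$ is valid and has exactly $2^B$ terms.
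\end{proof}

This justifies \volta's decision not to split on tiled online softmax. With tiles of 64 scores, a wrong rejection of a separable condition would require at least $2^{64}$ surviving terms. Figure~\ref{fig:example} attains the bound with $B=2$. A short final tile, or a merge of two partial maxima that both occur in the VC, makes $\kappa$ small. The next result covers those kernels.

\subsection{Reduction Trees}

Suppose that any two of the sets $S$ are nested or disjoint. We can then build a binary tree with leaves $U$ in which each $S$ is the set of leaves below some node. We identify a node with that set. An \emph{outcome} chooses a losing child at each of the $n-1$ internal nodes. It defines the total order that puts every score under a losing child below every score under its sibling.

\begin{theorem}[One Reduction Tree]
\label{thm:tree}
Let $E$ be an invalid, separable, max-only condition whose sets are pairwise nested or disjoint. One can fix the choices at $\lfloor\log s\rfloor$ or fewer nodes so that $E$ is nonzero on every outcome that makes those choices.

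Consequently, a uniformly random outcome refutes $E$ with probability at least $1/s$. Validity of such conditions is decidable in deterministic polynomial time, using $s^{1+o(1)}\log n$ outcomes when $n\ge2$.
\end{theorem}
\begin{proof}
Given a total order $\pi$, call a node \emph{beaten} if it is the root or if its sibling has the larger maximum. Let $v_{j,i}$ be the sum of $g_{j,S}$ over the sets $S$ whose maximum is attained at $i$. Two terms lie in the same $\pi$-class exactly when their vectors $v_j$ agree. If $X$ is beaten, then $S$ attains its maximum in $X$ exactly when $S\subseteq X$. Hence
\begin{equation}
\label{eq:beaten}
g_j[X]=\sum_{i\in X}v_{j,i}\qquad\text{for every beaten node }X .
\end{equation}
Conversely, these values determine $v_j$. The highest node $X$ whose maximum is attained at $i$ is beaten, and $X\setminus\{i\}$ is a disjoint union of beaten nodes.

By (P2), we can choose $\pi$ with $E^\pi\ne0$. Consider its classes of nonzero weight. While more than one remains, pick a beaten node $X$ at which they disagree, and keep those with the least frequent value of $g_j[X]$. After at most $\log s$ picks, one class remains. Let $J$ be the set of all terms that take the selected values at the picked nodes. It is a union of $\pi$-classes, exactly one of which has nonzero weight, so $c(J)\ne0$.

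Let $\pi'$ be any total order in which the picked nodes are beaten. Equation~\eqref{eq:beaten} for $\pi'$ shows that $J$ is a union of $\pi'$-classes. Since $c(J)\ne0$, we get $E^{\pi'}\ne0$. This proves the first claim and the probability bound.

Naor, Schulman, and Srinivasan~\cite{nss} construct a set of $2^kk^{O(\log k)}\log n$ binary vectors of length $n$ in which any $k$ coordinates take all $2^k$ patterns. The construction takes time polynomial in $n$ and $2^k$. We use such a set, with $k=\min(\lfloor\log s\rfloor,n-1)$, as the list of outcomes.
\end{proof}

\subsection{Attention Scores}
\label{sec:scores}

In attention the scores are computed from the inputs. The results above still apply when the scores can replace some of the inputs as coordinates. Split the inputs into $x\in\R^n$ and $y$, and suppose that
\[
z=A(y)\,x+b(y),
\]
where $A$ and $b$ have polynomial entries and $\det A$ is not the zero polynomial. For an expression $F$ and a total order $\pi$, let $F^\pi$ be obtained by replacing each maximum by its largest argument under $\pi$.

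\begin{theorem}[Computed Scores]
\label{thm:scores}
Let $F=\sum_{j=1}^sc_j(y)\,\mu_j\,e^{h_j}$, where each $c_j$ is a nonzero analytic function defined for all $y$, each $\mu_j$ is a monomial in atoms $M_S$ with $|S|\ge2$, and each $h_j$ is a linear form in $x$ and those atoms with coefficients in $\R[y]$. Assume the pairs $(\mu_j,h_j)$ are distinct. For each chain of depth at most $\log s$, choose one total order $\pi$ that contains it. Then $F$ is identically zero if and only if every chosen $F^\pi$ is. Theorems~\ref{thm:wide} and~\ref{thm:tree} also apply to $F$, under their hypotheses on the sets $S$.
\end{theorem}
\begin{proof}
There is a dense open set $Y$ of values of $y$ on which $A(y)$ is invertible, no $c_j$ vanishes, and the pairs $(\mu_j,h_j)$ stay distinct. For $y\in Y$, substitute $x=A(y)^{-1}(z-b(y))$ and absorb constant exponents into the coefficients. This gives a separable max-only condition $E_y$ with exactly $s$ terms. By continuity, $F$ is identically zero exactly when every $E_y$ is valid, and $F^\pi$ is identically zero exactly when every $E_y^\pi$ is zero. Now apply Theorem~\ref{thm:shallow} with (P2), Theorem~\ref{thm:wide}, or Theorem~\ref{thm:tree} to $E_y$. The lists of cases depend only on $\atoms$ and $s$.
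\end{proof}

For $\rho\le d$ queries of dimension $d$, let $x$ consist of the first $\rho$ coordinates of every key. Then $A$ is block diagonal, and each block is a nonzero multiple of the leading $\rho\times\rho$ submatrix of the query matrix. So Theorem~\ref{thm:scores} applies whenever the maxima range over dot-product scores, the exponents are affine in the keys and maxima, and the keys occur nowhere else. Forward attention has this form. The attention benchmarks of~\cite{volta} have $\rho=16$ and $d=64$.

\section{Lower Bounds}
\label{sec:lower}

The number of cases in Theorem~\ref{thm:decide} is close to optimal for separable max-only conditions, without any complexity assumption. The $b^k$ conditions~\eqref{eq:needle}, one for each choice of $a_1,\dots,a_k$, have $s=2^k$ terms each and use $m=k(2b+1)$ atoms in total. No case refutes two of them. A complete list of cases that depends only on $\atoms$ and $s$ must therefore have at least $b^k\ge(m/(3\log s))^{\log s}$ entries.

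For arbitrary algorithms we assume ETH. It implies that 3-colorability of graphs on $\nu$ vertices cannot be decided in time $2^{o(\nu)}$~\cite{ipz}.

\begin{theorem}[Hardness]
\label{thm:eth}
Assume ETH. Validity of max-only conditions without exponentials cannot be decided in time $N^{o(\log N)}$. Validity of max-only conditions with polynomial exponents cannot be decided in time $N^{o(\log^2N)}$.
\end{theorem}
\begin{proof}
Split the vertices of a graph into $k$ groups of $u$ vertices each, adding isolated vertices if necessary. Let $V_l$ be the set of proper 3-colorings of group $l$; we may assume it is nonempty. Colorings of two different groups \emph{conflict} if they give the two ends of some edge the same color. Introduce a score $z_0$ and a score $z_a$ for each coloring $a$ of each group. Let $X_a$ consist of $0$ and all colorings that conflict with $a$, and put
\[
F_l=\prod_{a\in V_l}M_{X_a\cup\{a\}}-\prod_{a\in V_l}M_{X_a}.
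\]

We claim that the $F_l$ are all nonzero at some point if and only if the graph is 3-colorable. If $F_l(z)\ne0$, then some $a_l\in V_l$ has $z_{a_l}>M_{X_{a_l}}$. Two such colorings cannot conflict, since each of their scores would exceed the other. Together they color the graph. Conversely, given a proper coloring of the graph, assign the score $2$ to its $k$ restrictions and $1$ to everything else. Then $M_{X_a\cup\{a\}}\ge M_{X_a}\ge1$ for all $a$, and the first inequality is strict for those restrictions. So every $F_l$ is positive.

For the first statement take $k=u$, so that $\nu=u^2$, and expand $E=\prod_lF_l$. It has at most $2^u$ terms over at most $u3^u+1$ scores and can be written down in time $2^{O(u)}$. It is invalid exactly when the graph is 3-colorable. A running time of $N^{o(\log N)}$ would be $2^{o(\nu)}$.

For the second statement take $k=u^2$, so that $\nu=u^3$. Divide the $F_l$ into $u$ batches of size $u$, let $H_i$ be the product of batch $i$, and expand $E=\prod_{i=1}^u(e^{H_i}-1)$. It has at most $2^u$ terms, and each exponent has at most $u2^u$ monomials. Again $E$ can be written down in time $2^{O(u)}$ and is invalid exactly when the graph is 3-colorable. A running time of $N^{o(\log^2N)}$ would be $2^{o(\nu)}$.
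\end{proof}

Three routine reductions show that each of our main restrictions is needed, unless NP has quasi-polynomial algorithms.

\emph{Unexpanded conditions.} With $u=1$, the product $\prod_lF_l$ is computed by a straight-line program of polynomial size. Equivalence is thus coNP-hard in the size of the kernels.

\emph{Nested extrema.} Satisfiability remains NP-complete when each clause is all positive or all negative~\cite{gj}. Let $S_i$ and $T_i$ be the variable sets of the positive and negative clauses, and put $\Phi=\min_iM_{S_i}$ and $\Psi=\max_iW_{T_i}$. The four-term expression $(\Phi-\min(\Phi,z_0))(\max(\Psi,z_0)-\Psi)$ is nonzero exactly when $\Psi<z_0<\Phi$. Reading $z_i>z_0$ as true shows that such a point exists exactly when the formula is satisfiable. One alternation of minimum and maximum therefore makes validity coNP-hard.

\emph{Dependent arguments.} If maxima may take the arguments $0$ and $\pm z_i$, a clause can be encoded as $\max(0,\pm z_a,\pm z_b,\pm z_c)$. The product over all clauses is a single term, and it is valid exactly when the formula is unsatisfiable.

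\section{Related Work}
\label{sec:related}

\volta~\cite{volta} supplies the class of identities, the normal form, and the suggestion of case splitting. Its completeness proof excludes maxima. \textsc{Revolta}~\cite{revolta} runs \volta's canonicalizer and hands unresolved obligations to an agent working in Lean. \textsc{Racer2}~\cite{racer2} abstracts maxima by fresh variables, matches them using a normal form for extrema, and explores data-dependent branches one path at a time. Li and Wu~\cite{liwu} and Malavolta and Rosen~\cite{mr} study randomized identity tests for exponential polynomials, in a model without maxima. We are not aware of earlier bounds on the number of cases that overlapping maxima require, or on the size of the identities that opaque maxima miss.

Isolating one of $s$ distinct vectors by $\log s$ coordinates is a standard device~\cite{klrs}. Logarithmic-support arguments of this kind underlie quasi-polynomial identity tests such as those of Agrawal, Saha, and Saxena~\cite{ass} and Forbes~\cite{forbes}. They also give the fact that a nonzero multiple of $\prod_{i\le B}(x_i+1)$ has at least $2^B$ monomials~\cite{fstw}, which is the closest precedent for Theorem~\ref{thm:wide}. The proofs of Theorems~\ref{thm:wide} and~\ref{thm:tree} adapt that device. For maxima of disjoint pairs with separable exponents, polynomial time also follows from the linear-algebraic method of Raz and Shpilka~\cite{rs}. Plain isolation does not suffice for arbitrary overlapping maxima. The coordinates that separate terms may belong to incompatible cases, and the smaller part of a split may be a valid identity. Lemma~\ref{lem:halve} and the bottom-up construction in Theorem~\ref{thm:shallow} address these two problems.

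The zero-one principle for sorting networks~\cite{knuth} reduces all orderings to two-valued inputs, of which there are still exponentially many. Theorem~\ref{thm:tree} resembles the bug-depth guarantee of randomized schedule testing~\cite{pct}. There the depth is a parameter of the bug, whereas here it is bounded by the size of the VC.

The atom $M_S$ is the support function of a coordinate simplex. The linear independence of these functions underlies the unique signed Minkowski decomposition of Ardila, Benedetti, and Doker~\cite{abd}, and the max-only case of Lemma~\ref{lem:probe} is the same M\"obius inversion. Ardila and Sanchez~\cite{as} and Bastidas~\cite{bastidas} study the algebraic structure of relations among generalized permutohedra, while our concern is the cost of recognizing a given sparse relation. Finally, grouping vertices as in Theorem~\ref{thm:eth} is the standard route from ETH to clique lower bounds~\cite{cygan}. Our addition is the encoding by products of maxima.

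\section{Conclusion and Future Work}
\label{sec:conclusion}

Maxima of independent scores can be added to \volta's class of identities at quasi-polynomial cost in the size of the expanded VC. For separable exponents the cost is $N^{\Theta(\log N)}$ under ETH. In that setting it drops to polynomial for one reduction tree, and running maxima over tiles of at least $B$ scores need no splitting below $2^B$ terms.

The upper and lower bounds in the last three rows of Table~\ref{tab:results} do not match. We have not treated constant arguments, such as those of ReLU and clamping, beyond the hardness observation in Section~\ref{sec:lower}. We also have not implemented the procedures, and our statements about \volta rest on its published description.

\begin{thebibliography}{99}

\bibitem{ass} M. Agrawal, C. Saha, and N. Saxena. Quasi-polynomial hitting-set for set-depth-$\Delta$ formulas. In \emph{STOC}, 2013.

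\bibitem{abd} F. Ardila, C. Benedetti, and J. Doker. Matroid polytopes and their volumes. \emph{Discrete \& Computational Geometry} 43, 2010.

\bibitem{as} F. Ardila and M. Sanchez. Valuations and the Hopf monoid of generalized permutahedra. arXiv:2010.11178, 2020.

\bibitem{bastidas} J. Bastidas. The polytope algebra of generalized permutahedra. arXiv:2009.05876, 2020.

\bibitem{pct} S. Burckhardt, P. Kothari, M. Musuvathi, and S. Nagarakatte. A randomized scheduler with probabilistic guarantees of finding bugs. In \emph{ASPLOS}, 2010.

\bibitem{revolta} F. Costa, M. Chen, M. Vassallo, C. Kozyrakis, T. Bourgeat, A. Aiken, C. Castes, and A. Mirhoseini. Revolta: A multi-ISA framework for verifying machine learning kernels. arXiv:2612.14258, 2026.

\bibitem{cygan} M. Cygan, F. V. Fomin, {\L}. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. \emph{Parameterized Algorithms}, Chapter 14. Springer, 2015.

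\bibitem{fa} T. Dao, D. Y. Fu, S. Ermon, A. Rudra, and C. R\'e. FlashAttention: Fast and memory-efficient exact attention with IO-awareness. In \emph{NeurIPS}, 2022.

\bibitem{volta} B. Driscoll, K. Dubey, A. Wei, N. Kayal, R. Sharma, and A. Aiken. Equivalence checking of ML GPU kernels. arXiv, November 2025. doi:10.1145/3839470.

\bibitem{forbes} M. A. Forbes. Deterministic divisibility testing via shifted partial derivatives. In \emph{FOCS}, 2015.

\bibitem{fstw} M. A. Forbes, A. Shpilka, I. Tzameret, and A. Wigderson. Proof complexity lower bounds from algebraic circuit complexity. In \emph{CCC}, 2016.

\bibitem{gj} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. W. H. Freeman, 1979.

\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63, 2001.

\bibitem{knuth} D. E. Knuth. \emph{The Art of Computer Programming}, Volume 3, Section 5.3.4. Addison-Wesley, 1973.

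\bibitem{klrs} E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks. Witness sets for families of binary vectors. \emph{Journal of Combinatorial Theory, Series A} 73, 1996.

\bibitem{liwu} J. Li and M. Wu. Identity testing for circuits with exponentiation gates. In \emph{ITCS}, 2026. arXiv:2506.04529.

\bibitem{mr} G. Malavolta and A. Rosen. Uncertainty principles for the number theoretic transform. arXiv:2606.08662, 2026.

\bibitem{online} M. Milakov and N. Gimelshein. Online normalizer calculation for softmax. arXiv:1805.02867, 2018.

\bibitem{nss} M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In \emph{FOCS}, 1995.

\bibitem{rs} R. Raz and A. Shpilka. Deterministic polynomial identity testing in non-commutative models. \emph{Computational Complexity} 14, 2005.

\bibitem{racer2} T. T. Vu, Z. Zhang, H. Wu, J. Wu, and C. Tan. RACER2: Proving AI kernels equivalent across hardware vendors. arXiv:2612.32508, 2026.

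\end{thebibliography}

\end{document}
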